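# The Number of States Needed to Evaluate Multivariate Gaussian Probabilities by Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic programs that evaluate the Gaussian probability of a polytope with $m$ constraints. They read one standard normal variable at a time, retain one of finitely many states, and reproduce the indicator of the polytope with mean absolute error $\epsilon$. Any factorization of the covariance matrix $\Sigma$ of the constraints may be used. For every fixed instance with $\Sigma$ nonsingular, we show that the least number of states per stage is $\Theta(\epsilon^{-w(\Sigma)})$ for an explicit integer $w(\Sigma)$. This exponent is always at most $m/2-\sqrt{m/8}+O(1)$, and it has this value for almost every $\Sigma$. Cholesky factors generically give $\lfloor m/2\rfloor$, and the better factor comes from Tverberg's theorem. If the factorization is chosen by feedback from the state, then for large $m$ an open set of instances still requires $\Omega(\epsilon^{-m/2+2m^{6/7}})$ states in total.

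## I. Introduction

Chance constraints and probit likelihoods both call for the probability that a standard Gaussian vector $\xi$ satisfies $m$ inequalities $A\xi\le b$. Jones and Peet [1] compute it by viewing the partial sums of $A\xi$ as the state of a Markov decision process (MDP) and discretizing that state. Their a priori error bound has order $1/\lambda+\lambda\delta$, apart from a truncation term, where $\lambda$ is a smoothing parameter and $\delta$ is the mesh. Error $\epsilon$ therefore costs about $\epsilon^{-2m}$ states. The probability depends on $A$ only through $\Sigma=AA^T$, so every factor of $\Sigma$ gives another MDP for the same problem. In this paper we determine how few states suffice when both the factor and the discretization are chosen optimally.

The choice of factor has a long history. Genz [2] uses a Cholesky factor, and later methods reorder its variables and exploit off-diagonal blocks of low rank [3]. Factor models reduce the dimension of integration [4], [5]. Other methods write the probability as a signed combination of many simpler recursions [6], [7].

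Finite state approximation has been studied for a given process. The analysis in [1] builds on [8]. Saldi, Yüksel and Linder [9] show by example that the rate $N^{-1/d}$ is optimal for $N$ states in dimension $d$. Work on read-once branching programs [10]–[12] merges states with similar continuation probabilities, which here gives $O(\epsilon^{-m})$ states. With a Cholesky factor only $\min(t,m-t)$ numbers matter at time $t$, just as in the trellis of a linear code [13]. This lowers the count to $O(\epsilon^{-\lfloor m/2\rfloor})$, which we regard as the benchmark. We know of no earlier lower bound that holds for all factorizations.

We prove three results.

1. For each fixed $\Sigma\succ0$ and $b$, the optimal number of states per stage is $\Theta(\epsilon^{-w(\Sigma)})$. The lower bound covers factors with any number of columns, chosen after $\epsilon$ is known (Theorem 1).
2. The benchmark is not optimal. The largest value of $w(\Sigma)$, and its value for almost every $\Sigma$, are both $m/2-\sqrt{m/8}+O(1)$. For $m\ge13$ our upper and lower bounds differ by at most one (Theorem 2).
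3. If a controller selects each column from the current state, the worst-case exponent of the total number of states is still $m/2-O(m^{6/7})$ (Theorem 3).

The lower bounds concern finite state programs that approximate the indicator of the polytope in mean, with the instance fixed and $\epsilon\to0$. Their constants depend on the instance. They do not apply to Monte Carlo, high order quadrature, or signed combinations of programs. We count states, and make no claim about the cost of finding the best factor.

Section III defines the programs and the exponent. Sections IV, V and VI prove the three theorems. Section VII gives numerical values and Section VIII concludes.

## II. Notation

Throughout, $m\ge2$, $0<\epsilon<1$ and $[m]=\{1,\dots,m\}$.

For $L\subset[m]$, $\mathbb R^L$ is the space of vectors supported on $L$. We write $M_{L,R}$ for a submatrix, $\preceq$ for the semidefinite order, and $\lambda_k$ for the $k$th largest eigenvalue.

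Two nonzero vectors lie on the same *ray* if one is a positive multiple of the other.

The standard normal distribution function is $\Phi$, and $\gamma$ is standard Gaussian measure. "Almost every $\Sigma$" refers to Lebesgue measure on positive definite matrices.

## III. Gaussian probabilities and finite state dynamic programs

Fix $\Sigma\succeq0$ and $b\in\mathbb R^m$. The target is $\mathbb P(X\le b)$ for $X\sim\mathcal N(0,\Sigma)$.

**Definition 1.** A *program* consists of

- a horizon $T$ and disjoint finite sets $S_0=\{s_0\},S_1,\dots,S_T$ of reachable states;
- a column $a(s)\in\mathbb R^m$ for each $s\notin S_T$;
- Borel maps $F_t:S_{t-1}\times\mathbb R\to S_t$ and a terminal cost $h:S_T\to[0,1]$.

With independent standard normal inputs $\xi_t$, it runs as
$$s_t=F_t(s_{t-1},\xi_t),\qquad x_t=x_{t-1}+a(s_{t-1})\xi_t,\qquad x_0=0 .$$
Every run must satisfy $\sum_{t=1}^Ta(s_{t-1})a(s_{t-1})^T=\Sigma$. The *error* is
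$$\mathbb E\,\big|h(s_T)-\mathbb 1\{x_T\le b\}\big| .$$
The *width* is $\max_t|S_t|$ and the *size* is $\sum_t|S_t|$. The program is *open loop* if its columns depend only on $t$, so that they form a matrix $A$ with $AA^T=\Sigma$. We write $N(\Sigma,b,\epsilon)$ for the least width of an open loop program with error at most $\epsilon$.

**Remark 1.** Bellman's equation computes $\mathbb Eh(s_T)$ on the finite chain. By Lemma 1 below, this value differs from the target by at most the error. Asking only that the value be accurate would allow a single state that stores the answer. The scheme of [1], with an extra state for leaving the truncation box, is an open loop program. Until it leaves the box it follows $x_t$ to within $t\delta$, so it also converges in the sense of Definition 1.

For a state $s$, let $C(s)$ be the sum of the matrices $aa^T$ along a run leading to $s$. This does not depend on the run, because two such runs have a common continuation. Put $D(s)=\Sigma-C(s)$.

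**Lemma 1.** A run started at $s$ has total displacement with law $\mathcal N(0,D(s))$. For $s\in S_t$ and Borel $B$,
$$\mathbb P(s_t=s,\ x_t\in B)\le\mathcal N(0,C(s))(B).$$

*Proof.* Let $C_t$ be the accumulated sum of the $aa^T$. Since each column is chosen before its input, $\exp(i\langle\theta,x_t\rangle+\frac12\theta^TC_t\theta)$ is a bounded martingale. Hence the final position is Gaussian whenever the final value of $C_t$ is deterministic. This proves the first claim.

For the second, follow the program until time $t$, but stop earlier if the next column would violate $C_j\preceq C(s)$. Then take $m$ more steps, using the columns of the square root of the remaining deficit. The final position has law $\mathcal N(0,C(s))$, and it equals $x_t$ on the event $s_t=s$. ∎

**Definition 2.** Let $A\in\mathbb R^{m\times m}$ and $0\le t\le m$. Cut each row of $A$ after its $t$th entry into a *head* and a *tail*. Let $d_t(A)$ be the largest size of a set of rows whose heads are linearly independent and whose tails are nonzero and lie on distinct rays. Put
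$$d(A)=\max_td_t(A),\qquad w(\Sigma)=\min\{d(A):A\in\mathbb R^{m\times m},\ AA^T=\Sigma\}.$$

Let $\kappa_t(L)$ be the number of rays containing a nonzero tail indexed by $L$. Let $\rho_t(R)$ be the rank of the heads indexed by $R$. These are rank functions of matroids, so Edmonds' intersection theorem [14] gives
$$d_t(A)=\min_{L\subset[m]}f_t(L),\qquad f_t(L):=\kappa_t(L)+\rho_t([m]\setminus L).\tag{1}$$
In words, the program stores one minimum for each ray meeting $L$, and linear forms for the other constraints.

Let $U_t$ be the span of the first $t$ columns of $A$, and $V_t$ the span of the others. Up to linear isomorphism, the heads and tails are the coordinate functionals restricted to $U_t$ and $V_t$.

**Lemma 2.** If $\Sigma\succ0$, every complete flag $\mathbb R^m=V_0\supset\dots\supset V_m=0$ arises from a square factor of $\Sigma$. Moreover $U_t=\Sigma V_t^\perp$.

*Proof.* The identity $AA^T=\Sigma$ is equivalent to $A^T\Sigma^{-1}A=I$. Apply Gram–Schmidt for the inner product $\Sigma^{-1}$, starting from the last column. Then $U_t$ is the orthogonal complement of $V_t$ in this inner product. ∎

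## IV. The exponent determines the number of states

### A. Discretization

The following construction uses the state merging idea of [10]–[12]. Formula (1) supplies the count.

**Proposition 1.** Every square factor $A$ of $\Sigma\succeq0$ gives an open loop program with horizon $m$, error at most $\epsilon$, and width at most $(2m^3/\epsilon)^{d(A)}+1$.

*Proof.* Put $n=\lceil m^2/\epsilon\rceil$ and $\chi(\theta)=\lceil n\Phi(\theta)\rceil$. Fix $t$ and let $v_i$ be the tails.

Label $x\in U_t$ *dead* if $x_i>b_i$ for some $i$ with $v_i=0$. Otherwise label it by the integers
$$\chi\Big(\min_{i:\,v_i\in c}\frac{b_i-x_i}{|v_i|}\Big),$$
one for each ray $c$ containing a tail. Consider the set of future inputs that carry $x$ into $\{x_m\le b\}$. It is empty if $x$ is dead, and otherwise it is an intersection of one halfspace per ray. For two points with the same label, these sets therefore differ in Gaussian measure at most $m/n$.

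Let $L$ attain (1), and put $R=[m]\setminus L$. A label other than dead is determined by two pieces of data:

- the values of $\chi$ at the $\kappa_t(L)$ minima restricted to $L$;
- the truth values of at most $m(n-1)$ linear inequalities in $x_R$.

The vector $x_R$ ranges over a space of dimension $\rho=\rho_t(R)$. The inequalities thus have at most $\sum_{j\le\rho}\binom{m(n-1)}j\le(mn)^\rho$ patterns. In all there are at most $(mn)^{d_t(A)}+1$ labels.

Choose one representative of each label. Let $\hat x_0=0$, and let $\hat x_t$ represent $\hat x_{t-1}+A_{\cdot,t}\xi_t$. Take $h=\mathbb 1\{\hat x_m\le b\}$. Introduce the $m$ roundings one at a time, in increasing order of $t$. Each changes the final indicator with probability at most $m/n$, so the error is at most $m^2/n\le\epsilon$. ∎

### B. Counting states

As is usual for read-once programs [15], we show that an accurate state can be visited only with small probability. The estimate must be uniform over factorizations and must tolerate nearly parallel constraints.

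For $D\succeq0$ and $\beta,\beta'\in\mathbb R^m$, define
$$K(D,\beta)=\{y:D^{1/2}y\le\beta\},\qquad\Delta_D(\beta,\beta')=\gamma\big(K(D,\beta)\,\triangle\,K(D,\beta')\big).$$

**Definition 3.** A triple $(C,D,\beta)$ with $C,D\succeq0$ is *$k$-critical* if there are disjoint nonempty sets $I_1,\dots,I_p\subset[m]$ and points $y_1,\dots,y_p\in K(D,\beta)$ with the following properties.

- The constraints tight at $y_j$ are exactly those in $I_j$. Their rows in $D^{1/2}$ are nonzero and lie on one ray.
- $\operatorname{rank}C_{I,I}\ge k$ for every transversal $I$ of $I_1,\dots,I_p$.

**Lemma 3.** Every $k$-critical triple has an open neighborhood $\mathcal O_1\times\mathcal O_2$ and a constant $M$ with the following property. Let $(C,D)\in\mathcal O_1$, and let $B\subset\mathcal O_2$ be a Borel set of $\Delta_D$-diameter at most $\delta$. Then $\mathcal N(b,C)(B)\le M\delta^k$ for every $b$.

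*Proof.* Let $n_j$ be the unit vector on the ray belonging to $I_j$ in the given triple. Consider the cylinder
$$\{y_j+u+\sigma n_j:\ u\in\Omega,\ |\sigma|\le\eta\},$$
where $\Omega$ is the ball of radius $\eta$ in $n_j^\perp$. Choose $\eta$, and then the neighborhood, so small that all constraints outside $I_j$ are strict on this cylinder.

Let $(C,D,\beta)$ be in the neighborhood, and let $v_i$ be the rows of $D^{1/2}$. On the cylinder, constraint $i\in I_j$ reads
$$\sigma\le\ell_i(u,\beta):=\frac{\beta_i-\langle v_i,y_j+u\rangle}{\langle v_i,n_j\rangle}.$$
These functions vanish at the given triple. After shrinking the neighborhood, $|\ell_i|<\eta$ on $\Omega$ and the denominators are bounded above and away from zero. All implied constants below are uniform on the neighborhood.

Fix $\beta'\in B$. The Gaussian density is bounded below on the cylinder, so every $\beta\in B$ satisfies
$$\int_\Omega\Big|\min_{i\in I_j}\ell_i(u,\beta)-\min_{i\in I_j}\ell_i(u,\beta')\Big|\,du=O(\delta).$$
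Some pair $i,i'$ attains the two minima on a set $\Omega'$ of measure at least $|\Omega|/m^2$. For any such set, an affine function $\ell$ satisfies $|\ell(0)|=O(\int_{\Omega'}|\ell|)$. Indeed, if $\sup_\Omega|\ell|=1$, then the measure of $\{u\in\Omega:|\ell(u)|\le\tau\}$ tends to zero with $\tau$, uniformly in $\ell$. Therefore
$$|\ell_i(0,\beta)-\ell_{i'}(0,\beta')|=O(\delta).$$
This confines $\beta_i$ to an interval of length $O(\delta)$ determined by $i$ and $i'$.

Doing this for each $j$ covers $B$ by at most $m^{2p}$ sets. Each confines $\beta_I$, for some transversal $I$, to a cube of side $O(\delta)$. On a small enough neighborhood $\lambda_k(C_{I,I})$ is bounded below. Projecting onto the top $k$ eigenvectors shows that each set has probability $O(\delta^k)$. ∎

**Lemma 4.** Let $\mathcal O$ be a finite union of neighborhoods from Lemma 3, and let $\pi>0$. There is $c=c(\mathcal O,\pi)>0$ with the following property. If a program has error at most $\epsilon$ and a stopping time $\tau$ such that
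$$\mathbb P\big((C(s_\tau),D(s_\tau),b-x_\tau)\in\mathcal O\big)\ge\pi,$$
then $s_\tau$ takes at least $c\epsilon^{-k}$ values.

*Proof.* Let $Y_s$ and $h_s$ be the displacement and terminal cost of a run started at $s$. Put
$$\operatorname{err}(s,\beta)=\mathbb E|h_s-\mathbb 1\{Y_s\le\beta\}|.$$
Lemma 1 and the triangle inequality give
$$\Delta_{D(s)}(\beta,\beta')\le\operatorname{err}(s,\beta)+\operatorname{err}(s,\beta').$$

The mean of $\operatorname{err}(s_\tau,b-x_\tau)$ is at most $\epsilon$. So, with probability at least $\pi/2$, this quantity is at most $2\epsilon/\pi$ and the triple lies in $\mathcal O$.

For each $s$, the set $\{\beta:\operatorname{err}(s,\beta)\le2\epsilon/\pi\}$ has $\Delta_{D(s)}$-diameter at most $4\epsilon/\pi$. By Lemmas 1 and 3, each value of $s_\tau$ contributes only $O(\epsilon^k)$ to that probability. ∎

### C. Matching bounds

**Lemma 5.** Let $C,D\succeq0$ with $C+D\succ0$. Suppose a square matrix $A$ satisfies $U_t\subset\operatorname{range}C$ and $V_t\subset\operatorname{range}D$. Then for every $b$ there is $\beta\in b+\operatorname{range}C$ such that $(C,D,\beta)$ is $d_t(A)$-critical.

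*Proof.* Let $I$ attain $d_t(A)$. The two conditions of Definition 2 persist when $U_t$ and $V_t$ are enlarged. Hence $C_{I,I}$ is nonsingular, and the rows $v_i$ of $D^{1/2}$ with $i\in I$ are nonzero and lie on distinct rays.

Set $\beta_i^0=|v_i|$ for $i\in I$, and $\beta^0_i=|v_i|+1$ otherwise. For $i\in I$, the point $v_i/|v_i|$ lies in $K(D,\beta^0)$ and only constraint $i$ is tight there. Thus $(C,D,\beta^0)$ is $|I|$-critical.

Since $C+D\succ0$, we can write $\beta^0-b=u+D^{1/2}y$ with $u\in\operatorname{range}C$. Replacing $\beta^0$ by $b+u$ only translates $K$. ∎

**Theorem 1.** For every $\Sigma\succ0$ and $b\in\mathbb R^m$ there is $c>0$ such that
$$c\,\epsilon^{-w(\Sigma)}\le N(\Sigma,b,\epsilon)\le(2m^3/\epsilon)^{w(\Sigma)}+1\qquad(0<\epsilon<1).$$
If programs must use a given square factor $A$, the same holds with $d(A)$ in place of $w(\Sigma)$.

*Proof.* The upper bounds are Proposition 1. For a given factor, choose $t$ with $d_t(A)=d(A)$ and apply Lemmas 5 and 4 at time $t$. The required probability is positive because $\beta$ lies in the support of $b-x_t$.

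Now write $w=w(\Sigma)$, and suppose that the general lower bound fails. Then there are open loop programs with errors at most $\epsilon_n$ and widths $N_n$ such that $N_n\epsilon_n^w\to0$. Let $\Gamma_n$ be the set of matrices $C(s)$ of the $n$th program. Along a subsequence, $\Gamma_n$ converges in the Hausdorff metric to a compact set $\Gamma$. This set is totally ordered by $\preceq$ and contains $0$ and $\Sigma$.

Consecutive elements $C,C'$ of $\Gamma$ differ by a matrix of rank one. To see this, take the step of $\Gamma_n$ at which the trace passes $\frac12\operatorname{tr}(C+C')$. Subsequential limits $C^-,C^+$ of its endpoints satisfy $C^-\preceq C\preceq C'\preceq C^+$ and $\operatorname{rank}(C^+-C^-)\le1$.

The spaces $V(C)=\operatorname{range}(\Sigma-C)$, for $C\in\Gamma$, form a chain. Refine it to a complete flag, and let $A$ be the factor given by Lemma 2. Choose $t$ with $d_t(A)\ge w$. We claim that some $C\in\Gamma$ satisfies
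$$U_t\subset\operatorname{range}C,\qquad V_t\subset V(C).\tag{2}$$

Let $C^*$ be the least element of $\Gamma$ with $V(C^*)\subset V_t$. It exists because this condition is closed. For $u\in V_t^\perp$ we have $\Sigma u=C^*u$, so $U_t\subset\operatorname{range}C^*$. If $V(C^*)=V_t$, the claim follows.

Otherwise $C^*\ne0$, and every smaller $C\in\Gamma$ has $V(C)\supsetneq V_t\supsetneq V(C^*)$. Then $C^*-C$ has rank at least two. So $C^*$ has no immediate predecessor and is a limit from below. A sufficiently close $C\preceq C^*$ has the same range as $C^*$, and this $C$ satisfies (2).

Lemma 5 now gives a $w$-critical triple $(C,\Sigma-C,\beta)$ with $\beta$ in the support of $\mathcal N(b,C)$. Let $\mathcal O_1\times\mathcal O_2$ be its neighborhood from Lemma 3. Choose times $t_n$ at which the accumulated covariances converge to $C$. Then $b-x_{t_n}$ converges weakly to $\mathcal N(b,C)$, so
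$$\liminf_n\mathbb P(b-x_{t_n}\in\mathcal O_2)>0.$$
Lemma 4 gives $N_n\ge c\epsilon_n^{-w}$ for large $n$, a contradiction. ∎

## V. Choosing the factorization

For a lower triangular factor, $f_t(\emptyset)\le t$ and $f_t([t])\le m-t$. Hence $d(A)\le\lfloor m/2\rfloor$.

If this factor is invertible, its nonzero tails are independent, and $d_t(A)$ equals the rank of $\Sigma_{[t],[m]\setminus[t]}$. So for almost every $\Sigma$, every Cholesky ordering has exponent exactly $\lfloor m/2\rfloor$. To do better, we make many tails parallel at the middle stage.

### A. A factor from Tverberg's theorem

Tverberg's theorem [16] states that any family of at least $(g-1)(c+1)+1$ points in $\mathbb R^c$ can be partitioned into $g$ parts whose convex hulls have a common point.

**Proposition 2.** Let $m=2w+g$ with integers $g\ge2$ and $w\ge g^2+g-3$. Then $w(\Sigma)\le w$ for every $\Sigma\succeq0$.

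*Proof.* The conditions of Definition 2 are open, so $d$ is lower semicontinuous. Taking a limit of factors of $\Sigma+I/n$, we may assume $\Sigma\succ0$.

Partition $[m]$ into $R$ and $L$ with $|R|=w-1$ and $|L|=w+g+1$. Let $H\subset\mathbb R^L$ have dimension $w-1$ and contain the range of $\Sigma_{L,R}$. The quotient $\mathbb R^L/H$ has dimension $g+2$, and the hypothesis says that
$$|L|\ge(g-1)(g+3)+1.$$
Apply Tverberg's theorem to the images of the coordinate vectors in this quotient. The convex weights are nonzero nonnegative vectors $\omega_1,\dots,\omega_g\in\mathbb R^L$ with disjoint supports. They are all congruent modulo $H$.

By Lemma 2, choose a factor with
$$V_{w+1+j}=\operatorname{span}(\omega_{j+1},\dots,\omega_g)\oplus\mathbb R^R,\qquad0\le j\le g.$$
Consider the linear map
$$\mathbb R^g\times\mathbb R^R\to\mathbb R^L,\qquad(\theta,s)\mapsto\sum_\alpha\theta_\alpha\omega_\alpha-\Sigma_{L,R}\,s.$$
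Its image lies in $H+\mathbb R\omega_1$, which has dimension at most $w$. Its kernel therefore has dimension at least $g-1$. The kernel projects injectively to the $s$ component, because the $\omega_\alpha$ are independent.

For every $s$ so obtained, $\Sigma s\in V_{w+1}$, or equivalently $s\perp U_{w+1}$. Hence
$$\rho_{w+1}(R)\le(w-1)-(g-1)=w-g.$$

At time $t=w+1+j$ we thus have $\rho_t(R)\le w-g+j$. On $V_t$, each coordinate in $L$ is zero or a positive multiple of the coefficient of one of $\omega_{j+1},\dots,\omega_g$. So $\kappa_t(L)\le g-j$, and $f_t(L)\le w$.

At earlier times $f_t(\emptyset)\le t\le w$. At later times $V_t\subset\mathbb R^R$, so $f_t(L)\le|R|<w$. Now apply (1). ∎

### B. A lower bound for almost every covariance

We use a count of parameters, in the spirit of Ledermann's bound in factor analysis [17]. Call a subspace *split* if it has a basis of vectors with disjoint supports.

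**Lemma 6.** Almost every $G\in\mathbb R^{l\times n}$ has the following property. Let $W\subset\mathbb R^n$ be split, let $Y$ be $W$ or $W^\perp$, and let $X\subset\mathbb R^l$ be a subspace of dimension $z$ with $X^TGY=0$. Then
$$z(\dim Y-l+z)\le n-\dim W.$$

*Proof.* Fix the dimensions and the supports of the basis of $W$, for which there are finitely many choices. Normalizing one entry of each basis vector leaves at most $n-\dim W$ parameters. The triples $(X,W,G)$ with $X^TGY=0$ then form a smooth manifold of dimension at most
$$z(l-z)+(n-\dim W)+(ln-z\dim Y).$$
If the stated inequality fails, this is less than $ln$, and the projection to $G$ has measure zero. ∎

**Lemma 7.** For any square $A$, the minimizers $L_t$ in (1) can be chosen so that $L_0\subset L_1\subset\dots\subset L_m$.

*Proof.* It suffices to prove
$$f_t(L\cap L')+f_{t+1}(L\cup L')\le f_t(L)+f_{t+1}(L').$$
Indeed, if $L$ and $L'$ minimize $f_t$ and $f_{t+1}$, this shows that $L\cup L'$ also minimizes $f_{t+1}$.

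Group the indices with nonzero tails into classes by ray. A class at time $t+1$ that meets $L$ but not $L'$ contains a class at time $t$ with the same property. Therefore
$$\kappa_{t+1}(L\cup L')-\kappa_{t+1}(L')\le\kappa_t(L)-\kappa_t(L\cap L').$$
For the complements $R,R'$ of $L,L'$ we have
$$\rho_t(R\cup R')-\rho_t(R)\le\rho_t(R')-\rho_t(R\cap R')\le\rho_{t+1}(R')-\rho_{t+1}(R\cap R').$$
The first step is submodularity. The second holds because rows that are independent modulo other rows remain so when a column is appended. Adding the two estimates proves the claim. ∎

**Proposition 3.** For almost every $\Sigma$, the integers $w=w(\Sigma)$ and $g=m-2w$ satisfy $g\le3$ or $g(g-1)\le w+1$.

*Proof.* Inversion preserves null sets. We may therefore assume that every block of $\Sigma$ or $\Sigma^{-1}$ with disjoint row and column sets has full rank and satisfies Lemma 6. Suppose $g\ge4$. Take a factor with $d(A)=w$, and nested minimizers $L_t$. Since $A$ is invertible, $L_0=\emptyset$ and $L_m=[m]$.

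Splitting $AA^T$ into its head and tail contributions shows that
$$\min(|L_t|,m-|L_t|)=\operatorname{rank}\Sigma_{L_t,[m]\setminus L_t}\le f_t(L_t)\le w.$$
Hence for some $t$, the sets $L=L_t$ and $L'=L_{t+1}$ satisfy $|L|\le w$ and $|L'|\ge m-w$. Let $R\supset R'$ be their complements, and put
$$k=\kappa_t(L),\quad r=\rho_t(R),\quad k'=\kappa_{t+1}(L'),\quad r'=\rho_{t+1}(R').$$
Then $k+r\le w$ and $k'+r'\le w$.

Let $v_i$ be the tails at time $t+1$. For each of the $k'$ rays meeting $L'$, define $\omega_\alpha\in\mathbb R^{L'}$ to have entry $|v_i|$ when $v_i$ lies on that ray, and zero otherwise. Let $Z$ be the orthogonal complement of these vectors in $\mathbb R^{L'}$. Its dimension is $\nu=|L'|-k'$. Every $u\in Z$ has $\sum_iu_iv_i=0$, so
$$\Sigma Z\subset U_{t+1}.\tag{3}$$

*Step 1: $\nu\le w+1$.* Suppose that $z:=\nu-r-1\ge1$. The projection of $U_{t+1}$ to $\mathbb R^R$ has dimension at most $r+1$. By (3), $\Sigma Z$ contains a subspace $X\subset\mathbb R^L$ of dimension $z$.

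Let $Y\subset\mathbb R^R$ be spanned by $\mathbb R^{R'}$ and those $\omega_\alpha$ whose supports avoid $L$. This space is split. It is orthogonal to $Z$, so $X^T\Sigma^{-1}Y=0$. At most $\kappa_{t+1}(L)\le k$ of the supports meet $L$, and hence
$$\dim Y\ge|R'|+k'-k=m-\nu-k\ge m-w-1-z.$$
Put $\ell=w+1-|L|\ge1$. Lemma 6, applied to $(\Sigma^{-1})_{L,R}$, gives
$$z(\ell+g-2)\le z(\dim Y-|L|+z)\le|R|-\dim Y\le\ell+z.$$
This is impossible when $g\ge4$ and $z\ge1$. Therefore $\nu\le r+1\le w+1$.

*Step 2.* By (3), the projection of $\Sigma Z$ to $\mathbb R^{R'}$ has dimension at most $r'$. So some $X\subset\mathbb R^{R'}$ of dimension $j=|R'|-r'$ satisfies $X^T\Sigma_{R',L'}Z=0$. Lemma 6, with $W=\operatorname{span}(\omega_\alpha)$ and $Y=Z$, gives
$$j(\nu-r')\le\nu.$$
By Step 1,
$$j=m-\nu-k'-r'\ge g-1.$$
Also $\nu-r'=|L'|-k'-r'\ge g$. Thus $g(g-1)\le\nu\le w+1$. ∎

**Theorem 2.** Every $\Sigma\succeq0$ satisfies
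$$w(\Sigma)\le\Big\lceil\frac m2-\frac{\sqrt{8m+57}-3}8\Big\rceil .$$
For $m\ge13$, almost every $\Sigma$ satisfies
$$w(\Sigma)\ge\Big\lceil\frac m2-\frac{\sqrt{8m+17}+1}8\Big\rceil .$$
These integers differ by at most one, and both equal $m/2-\sqrt{m/8}+O(1)$.

*Proof.* Let $w$ be the first integer and $g=m-2w$. If $g\le1$, a triangular factor suffices. Otherwise $(4g+3)^2\le8m+57$, which is the hypothesis $w\ge g^2+g-3$ of Proposition 2.

For the lower bound, take $w=w(\Sigma)$ and $g=m-2w$. The inequality $g(g-1)\le w+1$ implies $g\le(1+\sqrt{8m+17})/4$. For $m\ge13$, so does $g\le3$. Proposition 3 now gives the bound.

Finally, the two expressions inside the ceilings differ by less than $1/2$. ∎

## VI. Choosing the factorization by feedback

The MDP that [1] associates with a polytope has no control. Definition 1 permits one, since the next column may depend on the state. This is a Gaussian counterpart of the read-once linear branching programs of [18].

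A controller can try to make constraints redundant, so generic position is no longer enough for our argument. We use polytopes whose sections retain many facets. The following lemma is proved in the Appendix.

**Lemma 8.** Let $m$ be sufficiently large, $q=\lceil m^{6/7}\rceil$ and $n=\lfloor(m-q)/2\rfloor$. There is $G\in\mathbb R^{m\times n}$, any $n$ of whose rows are independent, with the following property. For every subspace $V\subset\mathbb R^n$ of dimension at least $q$ and every $\beta\in[1,2]^m$, the set $\{y\in V:Gy\le\beta\}$ cannot be defined in $V$ by $n$ of its inequalities.

**Theorem 3.** For all sufficiently large $m$ there is a nonempty open set of pairs $(\Sigma,b)$, with $\Sigma\succ0$, and a constant $c>0$ such that the following holds. Every program for such a pair with error at most $\epsilon$, with any horizon and any feedback, has size at least
$$c\,\epsilon^{-(m/2-2m^{6/7})}.$$

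*Proof.* Take $G,q,n$ from Lemma 8. Put $k=n-q$, which is at least $m/2-2m^{6/7}$ for large $m$, and put $\theta=8\sqrt m$. Let $\Pi$ be the orthogonal projection onto $E=\operatorname{range}G$.

For $\Sigma\succeq0$, let $\mathcal K_\Sigma$ be the compact set of triples $(C,\Sigma-C,\beta)$ with
$$0\preceq C\preceq\Sigma,\qquad\lambda_k(C)\ge\tfrac12\ge\lambda_{k+1}(C),\qquad\beta\in[\theta,2\theta]^m.$$

We first show that every $(C,D,\beta)\in\mathcal K_\Pi$ is $k$-critical. The ranges of $C$ and $D$ lie in $E$, and $\operatorname{rank}D\ge n-k=q$. The polyhedron $K(D,\beta)$ contains the origin in its interior. By Lemma 8 and scaling, it has more than $n$ facets.

Choose relative interior points of $n$ facets. Their sets of tight constraints are disjoint, and the normals in each set lie on one ray. Any transversal $I$ consists of $n$ coordinates, and these are independent on $E$. Hence $\operatorname{rank}C_{I,I}=\operatorname{rank}C\ge k$, as required.

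Cover $\mathcal K_\Pi$ by finitely many neighborhoods from Lemma 3, and let $\mathcal O$ be their union. By compactness, $\mathcal K_\Sigma\subset\mathcal O$ for all $\Sigma\succeq0$ near $\Pi$. Take any such $\Sigma\succ0$ with $\lambda_k(\Sigma)>1/2$ and $\operatorname{tr}\Sigma<m$, and any $b\in(5\theta/4,7\theta/4)^m$.

Given a program, let $\tau$ be the first time that $\lambda_k(C(s_t))\ge1/2$. Each update has rank at most one, so eigenvalue interlacing gives
$$\lambda_{k+1}(C(s_\tau))\le\lambda_k(C(s_{\tau-1}))<\tfrac12.$$
Since $x_t$ is a martingale, $\mathbb E|x_\tau|^2\le\operatorname{tr}\Sigma<m$. Thus $|x_\tau|\le\theta/4$ with probability at least $3/4$. On this event the stopped triple lies in $\mathcal K_\Sigma\subset\mathcal O$. Lemma 4 completes the proof. ∎

## VII. Numerical values

The table lists exponents of $1/\epsilon$ in the number of states. The entries are evaluated from the formulas above, and the last two columns hold for almost every $\Sigma$.

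| $m$ | Bound of [1] | Best Cholesky ordering | Best factorization |
|---|---|---|---|
| 20 | 40 | 10 | 9 |
| 50 | 100 | 25 | 23 |
| 100 | 200 | 50 | 47 |
| 1000 | 2000 | 500 | 489 or 490 |

The mechanism is already visible for $m=6$. Suppose $\Sigma\succ0$ and the column $\Sigma_{[5],6}$ has entries of both signs. Let $\omega_1,\omega_2$ be its positive and negative parts, and choose
$$V_3=\operatorname{span}(\omega_1,\omega_2,e_6),\qquad V_4=\operatorname{span}(\omega_2,e_6),\qquad V_5=\operatorname{span}(e_6).$$
Since $\Sigma e_6\in V_3$, the sixth constraint does not involve the first three inputs. After those inputs, the other five constraints are summarized by two minima. Formula (1) gives $d(A)\le2$, whereas Cholesky factors generically give $3$.

## VIII. Conclusion

For a fixed nonsingular instance and mean absolute error, the number of states needed by the best open loop program is governed by the integer $w(\Sigma)$. The exponent $2m$ of [1] can always be lowered to $m/2-\sqrt{m/8}+O(1)$. For almost every covariance, no factorization and no discretization does better. Feedback leaves the leading term $m/2$ unchanged in the worst case. We leave open whether feedback can improve the square root term, and the remaining gap of one in Theorem 2.

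## Appendix

*Proof of Lemma 8.* Let $G$ have independent standard normal entries. Any $n$ rows are almost surely independent. With probability tending to one, every row $G_i$ has norm at most $2\sqrt n$.

For $M\in\mathbb R^{(m-n)\times n}$, let $F(M)$ be the Frobenius distance to the matrices of rank at most $n-q$. Then $F$ is $1$-Lipschitz, and $F(M)^2$ is the sum of the $q$ smallest squared singular values. Put $\mu^2=q^3/(4n)$. We first show that, for a standard Gaussian matrix $M_0$ and any fixed $B$,
$$\mathbb P\big(F(M_0-B)\le\mu/2\big)\le e^{-\mu^2/8}.\tag{4}$$

Let $\sigma_i$ be the singular values of $M_0-B$, and let $\delta_j$ be the distance from its $j$th column to the span of the others. The negative second moment identity [19] states that
$$\sum_i\sigma_i^{-2}=\sum_j\delta_j^{-2}.$$
Since $m-n\ge n+q$, each $\delta_j^2$ stochastically dominates a $\chi^2$ variable with $q+1$ degrees of freedom. So $\mathbb E\delta_j^{-2}\le1/(q-1)$.

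With probability at least $1/2$ we therefore have $\sum_i\sigma_i^{-2}\le4n/q$. Cauchy–Schwarz then gives $F^2\ge q^2/(4n/q)=\mu^2$. Thus the median of $F$ is at least $\mu$. Gaussian concentration [20] bounds the probability that a $1$-Lipschitz function falls $t$ below its median by $e^{-t^2/2}$. This proves (4).

Now suppose that all rows have norm at most $2\sqrt n$, and that for some $V$ and $\beta$ the inequalities in a set $I$ of size $n$ imply the others. Put $L=[m]\setminus I$. By Farkas' lemma, each $G_j$ with $j\in L$ agrees on $V$ with a combination $\sum_{i\in I}\Lambda_{ji}G_i$, where $\Lambda_{ji}\ge0$ and $\sum_i\Lambda_{ji}\beta_i\le\beta_j$. In particular $\sum_i\Lambda_{ji}\le2$, and
$$F(G_L-\Lambda G_I)=0.$$

We apply Maurey's sampling argument [21] with $s=\lceil64m^{3/7}\rceil$. Each row of $\Lambda G_I$ is the mean of a random vector taking values in $\{0\}\cup\{2G_i:i\in I\}$. It is therefore within $4\sqrt{n/s}$ of an average of $s$ such values. These averages form a matrix $B$ with
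$$\|B-\Lambda G_I\|_F\le4\sqrt{nm/s}\le\mu/2,$$
so that $F(G_L-B)\le\mu/2$.

There are at most $2^m$ sets $I$. For each there are at most $m^{sm}$ such matrices $B$, all determined by $G_I$ and independent of $G_L$. By (4), the probability of failure is at most
$$o(1)+2^mm^{sm}e^{-q^3/(32n)}.$$
This tends to zero, because $sm\log m=O(m^{10/7}\log m)$ while $q^3/n\ge m^{11/7}$. ∎

## References

[1] M. Jones and M. M. Peet, "A dynamic programming approach to evaluating multivariate Gaussian probabilities," arXiv:1802.02544, 2018.

[2] A. Genz, "Numerical computation of multivariate normal probabilities," *J. Comput. Graph. Statist.*, 1992.

[3] J. Cao, M. G. Genton, D. E. Keyes and G. M. Turkiyyah, "Exploiting low rank covariance structures for computing high-dimensional normal and Student-$t$ probabilities," arXiv:2003.11183, 2020.

[4] C. W. Dunnett and M. Sobel, "Approximations to the probability integral and certain percentage points of a multivariate analogue of Student's $t$-distribution," *Biometrika*, 1955.

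[5] M. Teimouri, "Approximating high-dimensional Gaussian probabilities: a variable reduction approach," arXiv:2612.40554.

[6] T. Miwa, A. J. Hayter and S. Kuriki, "The evaluation of general non-centred orthant probabilities," *J. R. Stat. Soc. B*, 2003.

[7] P. Craig, "A new reconstruction of multivariate normal orthant probabilities," *J. R. Stat. Soc. B*, 2008.

[8] F. Dufour and T. Prieto-Rumeau, "Approximation of Markov decision processes with general state space," *J. Math. Anal. Appl.*, 2012.

[9] N. Saldi, S. Yüksel and T. Linder, "Asymptotic optimality of finite approximations to Markov decision processes with Borel spaces," arXiv:1503.02244, 2015.

[10] R. Meka and D. Zuckerman, "Pseudorandom generators for polynomial threshold functions," arXiv:0910.4122, 2009.

[11] P. Gopalan, R. O'Donnell, Y. Wu and D. Zuckerman, "Fooling functions of halfspaces under product distributions," arXiv:1001.1593, 2010.

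[12] P. Gopalan, A. Klivans and R. Meka, "Polynomial-time approximation schemes for knapsack and related counting problems using branching programs," arXiv:1008.3187, 2010.

[13] J. K. Wolf, "Efficient maximum likelihood decoding of linear block codes using a trellis," *IEEE Trans. Inform. Theory*, 1978.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[15] I. Wegener, *Branching Programs and Binary Decision Diagrams*, SIAM, 2000.

[16] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, 1966.

[17] W. Ledermann, "On the rank of the reduced correlational matrix in multiple-factor analysis," *Psychometrika*, 1937.

[18] S. Gryaznov, P. Pudlák and N. Talebanfard, "Linear branching programs and directional affine extractors," *Computational Complexity Conference*, 2022.

[19] T. Tao and V. Vu, with an appendix by M. Krishnapur, "Random matrices: universality of ESDs and the circular law," *Ann. Probab.*, 2010.

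[20] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[21] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–81.
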